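# THE SOLVABILITY THRESHOLD FOR BOUNDED SINGLE-VALUED EQUILIBRIUM SYSTEMS IN TWO BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Ho solved a system of two mixed implicit equilibrium problems under a contraction condition which forces its loop gain to be less than 1. For single-valued data and a bounded constraint set, it is shown that a solution exists whenever the gain is less than a constant $\Lambda$ of the two underlying spaces. This bound is optimal up to the condition numbers of the two kernels. For infinite-dimensional spaces, $1\le\Lambda\le16$, and every value in $[1,2)$ occurs. Up to absolute constants, $\Lambda(\ell_p,\ell_q)-1\asymp 1-p/q$ for $1\le p\le q<\infty$, and $\Lambda(\ell_2,L_p[0,1])-1\asymp(1/p-1/2)^2$ for $1<p<\infty$. For $1<p,q<\infty$, $\Lambda(L_p,L_q)=1$ if and only if $p=q$, and the uniformly convex and uniformly smooth spaces $B$ with $\Lambda(\ell_p,B)=1$ are characterized. An example with $\Lambda>1$ is constructed among the spaces admitted by Ding and Ho.

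*Mathematics Subject Classification*: 47H10, 47H08, 46B20, 49J40.

*Key words and phrases*: System of equilibrium problems, Lipschitz mapping, Measure of noncompactness, Contractive projection, Banach spaces.

## 1. INTRODUCTION

Systems of equilibrium problems are usually solved by turning them into fixed point problems. Following Moudafi [14] and Kazmi and Khan [12], Ding and Ho [8] did this by means of the Yosida approximation, for a system whose two unknowns lie in two different Banach spaces. Their convergence proof requires a $2\times2$ matrix of Lipschitz constants to have column sums less than 1. For single-valued data, Perov's theorem [15] shows that spectral radius less than 1 suffices; see [6] for a recent treatment of such matrix conditions. After each unknown is eliminated from its own equation, Perov's condition concerns a system
$$x=g(y),\qquad y=f(x),\tag{1.1}$$
and reads $\operatorname{Lip}f\cdot\operatorname{Lip}g<1$.

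When both unknowns lie in the same infinite-dimensional space, the constant 1 cannot be raised, even for mappings with bounded range. This follows from the theorem of Lin and Sternfeld [13]; related constants of a single space are studied in [1]. One might therefore expect that 1 is always optimal.

We show that it is not. For mappings $f:X\to Y$ and $g:Y\to X$, one of which has bounded range, the optimal constant $\Lambda(X,Y)$ measures a difference between the geometries of $X$ and $Y$. For infinite-dimensional spaces we prove the following.

1. $\Lambda(X,Y)\le16$, so no choice of spaces permits an unlimited improvement (Theorem 2.1).
2. $\Lambda(\ell_p,\ell_q)-1\asymp1-p/q$ for $1\le p\le q<\infty$, and $\Lambda(\ell_1,(\bigoplus_n\ell_1^n)_q)=2^{1-1/q}$ for $1\le q<\infty$ (Theorem 3.2).
3. For $1<p,q<\infty$, $\Lambda(L_p,L_q)>1$ whenever $p\ne q$, although $L_p[0,1]$ and $L_q[0,1]$ both contain complemented isometric copies of $\ell_2$. Moreover, $\Lambda(\ell_2,L_p[0,1])-1\asymp(1/p-1/2)^2$ (Theorem 3.3).
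4. For $1<p<\infty$ and $B$ uniformly convex and uniformly smooth, $\Lambda(\ell_p,B)=1$ is equivalent to a linear condition on $B$ (Theorem 3.4).
5. $\Lambda(\ell_2,B)>1$ for certain renormings $B$ of $\ell_2$ arbitrarily close to the original norm (Theorem 3.5).

Theorem 3.1 shows that $\Lambda$ governs the single-valued case of the system in [8]. The main tool for items 3 and 5 is Theorem 2.2, which extracts linear operators from an unsolvable system with an error proportional to its excess gain. We know of no earlier solvability theorem for (1.1) in which the geometry of two infinite-dimensional spaces raises the constant 1.

Our results concern existence only. We do not claim that the algorithm of [8] converges in the larger range.

## 2. PRELIMINARIES

The letters $X,Y,B,B_i$ denote real infinite-dimensional Banach spaces. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

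**Definition 2.1.** A *loop* is a pair of Lipschitz mappings $f:X\to Y$ and $g:Y\to X$, at least one of which has bounded range. Its *gain* is $\operatorname{Lip}f\cdot\operatorname{Lip}g$. It is *solvable* if (1.1) has a solution. We write $\Lambda(X,Y)$ for the infimum of the gains of unsolvable loops.

Clearly $\Lambda(X,Y)=\Lambda(Y,X)$, and $\Lambda\ge1$ by the contraction principle. Replacing $(f,g)$ by $(af,g(\cdot/a))$, we can normalize an unsolvable loop so that $\operatorname{Lip}f=1$.

**Definition 2.2.** The *fan* is the subset $\Delta=\bigcup_{n\ge0}\operatorname{conv}\{0,e_n,e_{n+1}\}$ of $\ell_1$, with the induced metric.

For a bounded set $A$, let $\kappa(A)$ be the infimum of the numbers $d$ such that finitely many sets of diameter $d$ cover $A$. Define $\chi(A)$ in the same way with balls of radius $d$. A metric space is *hyperconvex* if closed balls $B(z^i,r_i)$ have a common point whenever $d(z^i,z^j)\le r_i+r_j$ for all $i,j$.

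We use the following known results.

**Lemma 2.1.**

(i) (Darbo; see [3].) *Let $h$ be a continuous self-mapping of a closed ball, and let $\mu$ be $\kappa$ or $\chi$. If $\mu(hA)\le a\mu(A)$ for all $A$ and some $a<1$, then $h$ has a fixed point.*

(ii) (Day [7].) *Every $X$ has an Auerbach sequence, that is, an infinite biorthogonal system $(x_n,x_n^*)$ with $\|x_n\|=\|x_n^*\|=1$.*

(iii) [4, Chapter 6] *A Lipschitz mapping from $\mathbb R^k$ into a reflexive space is differentiable almost everywhere.*

(iv) (Lindenstrauss; see [4, Chapter 7].) *If $Y$ is reflexive and a Lipschitz mapping $F:X\to Y$ is linear on a closed subspace $E$, then $F|_E$ has a linear extension to $X$ of norm at most $\operatorname{Lip}F$.*

(v) [11, 16] *For $1<p<\infty$, ultrapowers of $L_p$-spaces and ranges of contractive projections on $L_p$-spaces are isometric to $L_p$-spaces.*

(vi) [2] *A Lipschitz mapping into a hyperconvex space extends to any larger metric space with the same constant.*

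We also use the facts that ultraproducts preserve common moduli of uniform convexity and smoothness, and that a nonexpansive self-mapping of a strictly convex space has a convex fixed point set.

**Remark 2.1.** Let $Y$ be reflexive and $f:X\to Y$ Lipschitz. Suppose that the directional derivative $f'(x;e)$ exists and is linear in $e$ on a finite-dimensional subspace. Then it extends to a linear operator on $X$ of norm at most $\operatorname{Lip}f$. To see this, apply (iv) to the pointwise weak ultralimit of the mappings $v\mapsto n(f(x+v/n)-f(x))$.

**Lemma 2.2.** *For $r,\varepsilon>0$ there is a $(1+\varepsilon)$-Lipschitz mapping $\Theta:X\to X$ such that $\Theta x=x$ for $\|x\|\le r$, and $\|\Theta x\|\le\min\{\|x\|,re^{1/\varepsilon}\}$ for all $x$.*

*Proof.* Let $\Theta x=\theta(\|x\|)x$, where $\theta(s)=\min\{1,(1-\varepsilon\log(s/r))_+\}$. If $0<\|x\|\le\|y\|$, then
$$\|\Theta x-\Theta y\|\le\|x-y\|+\varepsilon\|x\|\log(\|y\|/\|x\|)\le(1+\varepsilon)\|x-y\|.\qquad\square$$

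Finite fans fall under Eppstein's theorem on Manhattan orbifolds [9]. We give a direct proof for the infinite fan.

**Lemma 2.3.** *The fan $\Delta$ is hyperconvex.*

*Proof.* Let $z^i\in\Delta$ and $\|z^i-z^j\|\le r_i+r_j$. Put $s=\sup_i(\|z^i\|-r_i)\le1$. If $s\le0$, the origin lies in all the balls.

Otherwise put $c_i=(s+\|z^i\|-r_i)/2$, so that $\sup_ic_i=s$. The identity $\|z-w\|=\|z\|+\|w\|-2\|z\wedge w\|$ gives
$$\|z^i\wedge z^j\|\ge c_i+c_j-s.\tag{2.1}$$
It also shows that a point $a\in\Delta$ of norm $s$ lies in the $j$th ball exactly when $\|a\wedge z^j\|\ge c_j$.

By (2.1), the points with $c_i>s/2$ have pairwise intersecting supports. Hence there is $n$ such that $c_i$ approaches $s$ along points supported in $\{n,n+1\}$. Put $u_j=z^j_n$ and $v_j=z^j_{n+1}$. Then (2.1) gives $u_j+v_j\ge c_j$ for every $j$.

For $a=te_n+(s-t)e_{n+1}$ with $0\le t\le s$,
$$\|a\wedge z^j\|=\min\{s,\ u_j+v_j,\ t+v_j,\ s-t+u_j\}.$$
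So a suitable $t$ exists provided that $(c_i-v_i)_++(c_j-u_j)_+\le s$ for all $i,j$. This is clear if one term vanishes. Otherwise $u_i>0$ and $v_j>0$, so $z^i\wedge z^j$ is supported in $\{n,n+1\}$. Then (2.1) gives $c_i+c_j-s\le u_j+v_i$, as required. $\square$

The next lemma, and the idea of using the fan, are due to Lin and Sternfeld [13]. We include a proof for completeness.

**Lemma 2.4.** *There is a Lipschitz mapping $\Psi:\Delta\to\Delta$ with $\inf_z\|\Psi z-z\|>0$.*

*Proof.* Put $\omega(n+s)=(1-s)e_n+se_{n+1}$ for $0\le s\le1$, and $\omega(t)=e_0$ for $t\le0$. The points of $\Delta$ are $r\omega(t)$ with $0\le r\le1$ and $t\ge0$.

Define $\Psi(r\omega(t))=\psi(r,t)$ as follows. At $r=0,\frac14,\frac12$ the values are
$$e_0,\qquad\min\{1,(2-t)_+\}e_0,\qquad\omega(t-1),$$
respectively, and $\psi$ is affine in $r$ between them. For $r\ge\frac12$, put $\psi(r,t)=\omega(t+4r-3)$. All these values lie in $\Delta$.

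The function $\psi$ is uniformly Lipschitz in $r$, and
$$\|\psi(r,t)-\psi(r,t')\|\le Cr\min\{1,|t-t'|\}\le Cr\|\omega(t)-\omega(t')\|.$$
For $z=r\omega(t)$ and $z'=r'\omega(t')$ we have $|r-r'|\le\|z-z'\|$ and $r\|\omega(t)-\omega(t')\|\le2\|z-z'\|$. Thus $\Psi$ is Lipschitz.

There is no fixed point. If $r\ge\frac12$, then $\|\psi\|=1$, and $\psi(1,t)=\omega(t+1)\neq\omega(t)$. If $r<\frac12$ and either $r=0$ or $t\le1$, then $\psi=e_0$. In the remaining case $\psi$ is a nonnegative multiple of $\omega(t')$ with $0\le t'\le t-1$.

Finally, $\|\psi(r,t)-r\omega(t)\|$ is continuous and positive, and it is 1-periodic in $t$ for $t\ge2$. Hence its infimum is positive. $\square$

Let $D(X)$ be the infimum of the numbers $D$ for which some $j:\Delta\to X$ satisfies
$$D^{-1}\|z-w\|_1\le\|jz-jw\|\le\|z-w\|_1 .$$
For an Auerbach sequence, the mapping $jz=\sum z_nx_n$ satisfies this with $D=4$, because $z-w$ has at most four nonzero coordinates. We call its image an *Auerbach fan*. In particular, $\Delta$ itself is an Auerbach fan in each $\ell_p$.

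**Theorem 2.1.**

(i) $\Lambda(X,Y)\le D(X)D(Y)\le16$.

(ii) *There are absolute constants $\varepsilon_0,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $f:X\to Y$ and $g:Y\to X$ satisfy $\operatorname{Lip}f\cdot\operatorname{Lip}g\le1+\varepsilon$. If $\|gf(z)-z\|\le\varepsilon$ on an Auerbach fan, then $\Lambda(X,Y)\le1+C\varepsilon$.*

*Proof.* (i) By Lemmas 2.3 and 2.1(vi), there is a nonexpansive retraction $P:\ell_1\to\Delta$. For $0<t<1$ put $\Psi_tz=P((1-t)z+t\Psi z)$. Then $\operatorname{Lip}\Psi_t\le1+t\operatorname{Lip}\Psi$. Also $\|\Psi_tz-\Psi z\|\le(1-t)\|z-\Psi z\|$, so $\Psi_t$ has no fixed point.

Take embeddings $j_X,j_Y$ as above. Extend their inverses, with the same Lipschitz constants, to $r_X:X\to\Delta$ and $r_Y:Y\to\Delta$. The loop $f=j_Yr_X$, $g=j_X\Psi_tr_Y$ is unsolvable. Letting $t\to0$ proves (i).

(ii) Let $j(\Delta)$ be the given fan and put $\widetilde\Psi=j\Psi r_X:X\to j(\Delta)$. This mapping is $M$-Lipschitz and moves each point of $j(\Delta)$ by at least $c$, where $M$ and $c$ are absolute. For $u\in X$ and $z=\widetilde\Psi u$ we get $c\le\|\widetilde\Psi z-\widetilde\Psi u\|\le M\|z-u\|$. Hence
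$$\|\widetilde\Psi u-u\|\ge c_0:=c/M\qquad(u\in X).\tag{2.2}$$

Put $t=(4+1/c_0)\varepsilon$, and choose $\varepsilon_0$ so that $t\le1$. With $\Theta$ from Lemma 2.2 for $r=2$, let
$$\tilde g=((1-t)\Theta+t\widetilde\Psi)\circ g .$$
Then $(f,\tilde g)$ is a loop of gain at most $1+C\varepsilon$.

Suppose that $x=\tilde gf(x)$. Put $u=gf(x)$ and $z=\widetilde\Psi u$, so that $x=(1-t)\Theta u+tz$. Since $0\in j(\Delta)$ and $\|z\|\le1$,
$$\|u\|\le(1+\varepsilon)\big((1-t)\|u\|+t\big)+\varepsilon .$$
Thus $\|u\|\le(t+2\varepsilon)/(t-\varepsilon)\le2$, and $\Theta u=u$. It follows that
$$\|u-z\|\le\|gf(x)-gf(z)\|+\varepsilon\le(1+\varepsilon)(1-t)\|u-z\|+\varepsilon .$$
So $\|u-z\|\le\varepsilon/(t-\varepsilon)<c_0$, contrary to (2.2). $\square$

**Remark 2.2.** By (ii), $\Lambda(X,Y)=1$ whenever $X$ and $Y$ have isometric infinite-dimensional subspaces that are ranges of contractive projections. This recovers the known case $X=Y$.

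We now turn to lower bounds. Let $h:X\to X$ be $(1+\varepsilon)$-Lipschitz and let $0<t\varepsilon<1$. By the contraction principle, the equation $z=(x+th(z))/(1+t)$ has a unique solution $z=R_tx$. The mapping $R_t$ has the same fixed points as $h$, and
$$\operatorname{Lip}R_t\le\frac1{1-t\varepsilon},\qquad(I-h)R_t=\frac{I-R_t}{t}.\tag{2.3}$$

**Lemma 2.5.** *Suppose that $\Lambda(X,Y)<1+\varepsilon$. Then there are $f:X\to Y$ and $g:Y\to X$, vanishing at $0$, with $\operatorname{Lip}f\le1$ and $\operatorname{Lip}g\le1+\varepsilon$, and a sequence $(z_n)$ in the unit ball of $X$, such that*
$$\|z_n-z_m\|\ge\tfrac13\quad(n\ne m),\qquad\|gf(z_n)-z_n\|\le5\varepsilon .$$

*Proof.* Take a normalized unsolvable loop $(f,g)$ of gain less than $1+\varepsilon$. Put $h=gf$ and $R=R_{1/(2\varepsilon)}$. Then $R$ maps a closed ball containing $h(X)$ into itself.

Suppose that $\kappa((I-h)A)\ge5\varepsilon\kappa(A)$ for all bounded $A$. Then (2.3) gives
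$$5\varepsilon\kappa(RA)\le2\varepsilon(\kappa(A)+\kappa(RA)),$$
that is, $\kappa(RA)\le\frac23\kappa(A)$. By Darbo's theorem $h$ has a fixed point, a contradiction.

So some $A$ satisfies $\kappa((I-h)A)<5\varepsilon\kappa(A)$. Put $d=\frac65\kappa(A)>0$. Partition $A$ into finitely many sets $A'$ with $\operatorname{diam}A'\le d$ and $\operatorname{diam}(I-h)A'\le5\varepsilon d$. One of them has $\kappa(A')=\kappa(A)>2d/3$. It therefore contains points $w_0,w_1,\dots$ at mutual distances at least $d/3$.

Now take $z_n=(w_n-w_0)/d$, and replace $f$ and $g$ by
$$x\mapsto\frac{f(w_0+dx)-f(w_0)}d,\qquad y\mapsto\frac{g(f(w_0)+dy)-h(w_0)}d.\qquad\square$$

**Theorem 2.2.** *Let $X$ be uniformly convex, $Y$ reflexive and $k\in\mathbb N$. If $\Lambda(X,Y)<1+\varepsilon$, then there are linear operators $U:X\to Y$ and $W:Y\to X$ and a $k$-dimensional subspace $E\subset X$ such that*
$$\|U\|\le1,\qquad\|W\|\le1+\varepsilon,\qquad\|WUe-e\|\le C\varepsilon\|e\|\quad(e\in E).$$
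*Here $C$ depends only on $k$ and the modulus of convexity of $X$.*

*Proof.* Take $f,g,(z_n)$ from Lemma 2.5 and put $h=gf$. An infinite $\frac13$-separated set cannot lie within $\frac17$ of a compact set. After relabelling, we may therefore assume that
$$\operatorname{dist}(z_i,\operatorname{span}\{z_1,\dots,z_{i-1}\})\ge\tfrac17\qquad(1\le i\le k).$$
Put $Ls=\sum_{i\le k}s_iz_i$ for $s\in\mathbb R^k$. By the Hahn–Banach theorem, $L$ has a linear left inverse $\pi:X\to\mathbb R^k$ with $\|\pi\|\le C_k$. Let $\Sigma=\{s:s_i\ge0,\ \sum s_i\le1\}$, and let $\varrho$ be its inradius.

For $0<\nu\le\frac12$ put $R=R_{\nu/\varepsilon}$. Then $R$ is $(1+2\nu)$-Lipschitz and $R0=0$. Since $z_i=R(z_i+\frac\nu\varepsilon(z_i-hz_i))$, we also have $\|Rz_i-z_i\|\le10\nu$.

We can fix $\nu$, depending only on $k$ and the modulus of convexity, so that these properties force
$$\|Rx-x\|\le\varrho/(2C_k)\qquad(x\in L\Sigma).$$
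Indeed, otherwise an ultraproduct of counterexamples with $\nu\to0$ would be a nonexpansive self-mapping of a uniformly convex space with a nonconvex fixed point set.

Put $\phi=RL$. Then $|\pi\phi(s)-s|\le\varrho/2$ on $\Sigma$. By Brouwer's theorem, $\pi\phi(\Sigma)$ contains a ball of radius $\varrho/2$. By the area formula, $|\det(\pi\phi)'|\ge c_k>0$ on a set of positive measure. Choose $s$ in this set at which $\phi$, $f\phi$ and $h\phi$ are differentiable. Since $\|(\pi\phi)'(s)\|\le2\sqrt k\,C_k$, the determinant bound gives
$$\|\phi'(s)v\|\ge c_k'|v|\qquad(v\in\mathbb R^k).\tag{2.4}$$
By (2.3), $(I-h)\phi=\frac\varepsilon\nu(L-\phi)$. Hence
$$\|\phi'(s)v-(h\phi)'(s)v\|\le3\sqrt k\,\nu^{-1}\varepsilon|v|.\tag{2.5}$$

Let $E$ be the range of $\phi'(s)$. Since $f$ and $g$ are Lipschitz,
$$f'(\phi(s);\phi'(s)v)=(f\phi)'(s)v,\qquad g'(f\phi(s);(f\phi)'(s)v)=(h\phi)'(s)v .$$
By Remark 2.1, these derivatives extend to operators $U$ and $W$ with the required norms. The estimate on $E$ follows from (2.4) and (2.5). $\square$

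Let $\lambda(Y)$ be the infimum of $\|u\|\|w\|$ over linear operators $u:\ell_2^2\to Y$ and $w:Y\to\ell_2^2$ with $wu=I$.

**Corollary 2.1.** *If $Y$ is reflexive, then $\Lambda(\ell_2,Y)\ge1+c\min\{1,\lambda(Y)-1\}$.*

*Proof.* Suppose that $\Lambda(\ell_2,Y)<1+\varepsilon$, and apply Theorem 2.2 with $k=2$. Let $P$ be the orthogonal projection onto $E$. If $C\varepsilon\le\frac12$, the operators $u=U|_E$ and $w=(PWu)^{-1}PW$ show that $\lambda(Y)\le(1+\varepsilon)/(1-C\varepsilon)$. $\square$

## 3. SOLVABILITY OF THE SYSTEM OF MIXED IMPLICIT EQUILIBRIUM PROBLEMS

For $i=1,2$, let $K_i$ be a nonempty closed convex subset of a reflexive space $B_i$. When the mappings $T_i,S_i$ of [8] are single-valued, the system considered there asks for $(x_1,x_2)\in K_1\times K_2$ such that, for $i=1,2$ and all $y\in K_i$,
$$F_i(g_ix_i,y)+\varphi_i(y,g_ix_i)-\varphi_i(g_ix_i,g_ix_i)+\langle H_i(x_1,x_2),\eta_i(y,g_ix_i)\rangle\ge0.\tag{3.1}$$
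Here $H_i(x_1,x_2)=G_i(x_1,x_2)+N_i(T_ix_1,S_ix_2)$ maps $B_1\times B_2$ into $B_i$.

We keep the hypotheses of [8, Theorem 3.1] other than its contraction condition. They are as follows.

- $F_i$ vanishes on the diagonal, is upper hemicontinuous in its first argument, and is convex and lower semicontinuous in its second. It satisfies $F_i(x,y)+F_i(y,x)\le-\alpha_i\|x-y\|^2$. (The square is missing from the definition in [8] but is used in the proofs.)
- $\varphi_i$ is skew-symmetric, weakly continuous, and convex in its first argument.
- The kernel $\eta_i:B_i\times B_i\to B_i^*$ is antisymmetric, affine and weak-to-weak* continuous in each argument. It satisfies $\langle x-y,\eta_i(x,y)\rangle\ge\delta_i\|x-y\|^2$ and $\|\eta_i(x,y)\|\le\tau_i\|x-y\|$.
- The coercivity condition (v) of [8, Theorem 2.1] holds.
- $g_i:K_i\to K_i$ is onto, $\gamma_i$-strongly accretive and $\beta_i$-Lipschitz.
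- $H_i$ is $l_{ij}$-Lipschitz in $x_j$.

By [8, Theorem 2.1 and Lemma 3.1], the Yosida approximation $J_i:B_i\to K_i$ with parameter $\rho_i>0$ is $\tau_i/(\delta_i+\rho_i\alpha_i)$-Lipschitz, and (3.1) is equivalent to
$$x_i=g_i^{-1}J_i\big(g_ix_i-\rho_iH_i(x_1,x_2)\big),\qquad i=1,2.\tag{3.2}$$
The $i$th right-hand side is $a_{ij}$-Lipschitz in $x_j$, where
$$a_{ii}=\frac{\tau_i(\beta_i+\rho_il_{ii})}{\gamma_i(\delta_i+\rho_i\alpha_i)},\qquad a_{ij}=\frac{\tau_i\rho_il_{ij}}{\gamma_i(\delta_i+\rho_i\alpha_i)}\quad(j\ne i).$$

**Definition 3.1.** If $a_{11},a_{22}<1$, the *gain* of (3.1) is
$$Q=\frac{a_{12}a_{21}}{(1-a_{11})(1-a_{22})}.$$

The proof of [8, Theorem 3.1] requires $a_{11}+a_{21}<1$ and $a_{12}+a_{22}<1$. These inequalities imply $Q<1$.

**Theorem 3.1.**

(i) *Under the above hypotheses, suppose that $K_1$ or $K_2$ is bounded, that $a_{11},a_{22}<1$, and that $Q<\Lambda(B_1,B_2)$. Then (3.1) has a solution.*

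(ii) *Fix spaces $B_i$ and kernels $\eta_i$ as above, and let $Q_0>\frac{\tau_1\tau_2}{\delta_1\delta_2}\Lambda(B_1,B_2)$. Then there is a system (3.1) on two balls which satisfies the above hypotheses, has $a_{11},a_{22}<1$ and $Q<Q_0$, and has no solution.*

*Proof.* (i) For each $x_2\in B_2$, the first equation in (3.2) has a unique solution $g(x_2)\in K_1$, and $\operatorname{Lip}g\le a_{12}/(1-a_{11})$. The second equation similarly defines $f:B_1\to K_2$. The loop $(f,g)$ has gain at most $Q$, so it is solvable.

(ii) Take an unsolvable loop $f:B_1\to B_2$, $g:B_2\to B_1$ with gain close to $\Lambda(B_1,B_2)$. If, say, $g$ is bounded, replace $f$ by $f\Theta$, where $\Theta$ from Lemma 2.2 is the identity on the range of $g$. Both mappings are now bounded, the loop remains unsolvable, and its gain has increased arbitrarily little.

Let $K_1,K_2$ be balls containing the ranges, and put
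$$g_i=I,\quad\varphi_i=0,\quad F_i(x,y)=\langle x,\eta_i(y,x)\rangle,\quad H_1=-g(x_2),\quad H_2=-f(x_1).$$
The hypotheses hold with $\alpha_i=\delta_i$. For the coercivity condition, note that the regularized problem has a solution $y_0$ by weak compactness [5]; by strong monotonicity the compact set $\{y_0\}$ serves.

As $\rho_1,\rho_2\to\infty$, we have $a_{ii}\to0$ and $Q\to\frac{\tau_1\tau_2}{\delta_1\delta_2}\operatorname{Lip}f\cdot\operatorname{Lip}g$.

Finally, taking $y=g(x_2)$ in the first inequality of (3.1) gives $-\delta_1\|x_1-g(x_2)\|^2\ge0$. Likewise the second gives $x_2=f(x_1)$. So (3.1) has no solution. $\square$

**Remark 3.1.** The kernel hypotheses make $x\mapsto\eta_i(x,0)$ linear, bounded and coercive. Hence each $B_i$ in (3.1) is isomorphic to a Hilbert space. Theorem 3.5 shows that $\Lambda>1$ occurs within this class.

In arbitrary reflexive spaces, part (i) holds for the system
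$$F_i(x_i,y)+\langle y-x_i,H_i(x_1,x_2)\rangle\ge0\qquad(y\in K_i),$$
with both $K_i$ bounded, $H_i$ taking values in $B_i^*$, and $a_{ij}=l_{ij}/\alpha_i$. The proof is the same, since the solution of $F_i(x,y)+\langle y-x,w\rangle\ge0$ is a $1/\alpha_i$-Lipschitz function of $w$.

It remains to estimate $\Lambda$ for concrete spaces.

**Theorem 3.2.** *Let $1\le p\le q<\infty$. Then*
$$\max\{2^{1/p-1/q},\,2^{(1-p/q)/17}\}\le\Lambda(\ell_p,\ell_q)\le1+C(1-p/q).$$
*Moreover, for $Y_q=(\bigoplus_{n\ge1}\ell_1^n)_q$,*
$$\Lambda(\ell_1,Y_q)=2^{1-1/q}.$$

*Proof. Lower bounds.* Let $Z_p$ and $Z_q$ be an $\ell_p$-sum and an $\ell_q$-sum of finite-dimensional spaces. In either space, $\chi(A)=\lim_N\sup_{x\in A}\|x-P_Nx\|$, where $P_N$ is the projection onto the first $N$ summands.

Let $r_m(p)$ be the least radius of a ball containing the unit vector basis of $\ell_p^{m+1}$. Averaging the centre over permutations and using Hölder's inequality gives
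$$r_m(p)=\min_t\big(|1-t|^p+m|t|^p\big)^{1/p}=\|(1,m^{-1/p})\|_{p'}^{-1}.$$
Any $m+1$ disjointly supported unit vectors in $Z_p$ have this same least radius, since they span a contractively complemented copy of $\ell_p^{m+1}$.

We claim that a Lipschitz mapping $f:Z_q\to Z_p$ satisfies
$$r_m(p)\chi(fA)\le\operatorname{Lip}f\cdot r_m(q)\chi(A).\tag{3.3}$$
Choose $a_n\in A$ with $\|(I-P_n)f(a_n)\|\to\chi(fA)$. Along a subsequence, $a_n=a+u_n$ and $f(a_n)=y+v_n$, where $u_n,v_n\to0$ coordinatewise, $\|u_n\|\to s\le\chi(A)$ and $\|v_n\|\to s'\ge\chi(fA)$.

By a gliding hump argument, we can choose $m+1$ indices for which the $u_n$, and also the $v_n$, are arbitrarily close to disjointly supported vectors of norms $s$ and $s'$ respectively. The corresponding points $a_n$ lie in a ball of radius $sr_m(q)+o(1)$. Their images require radius $s'r_m(p)-o(1)$. Applying $f$ to the centre of the first ball proves (3.3).

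Any Lipschitz $g:Z_p\to Z_q$ satisfies $\chi(gA)\le\operatorname{Lip}g\cdot\chi(A)$. So Darbo's theorem yields
$$\Lambda(Z_p,Z_q)\ge r_m(p)/r_m(q).$$
For $m=1$ this ratio is $2^{1/p-1/q}$, which is at least $2^{(1-p/q)/17}$ when $p\le2$.

For $p>2$, take $m=\lceil2^p\rceil$ and $b=m^{-1/p}\in[\frac14,\frac12]$. Then $m^{-1/q}=b^{p/q}\ge2^{1-p/q}b$. On $[\frac14,1]$, the derivative of $\log\|(1,t)\|_{p'}$ with respect to $\log t$ is $t^{p'}/(1+t^{p'})\ge\frac1{17}$. Since $q'\le p'$,
$$\frac{r_m(p)}{r_m(q)}\ge\frac{\|(1,b^{p/q})\|_{p'}}{\|(1,b)\|_{p'}}\ge2^{(1-p/q)/17}.$$

*Upper bound for $\ell_p,\ell_q$.* By Remark 2.2 we may assume that $r=q/p>1$. Let $g:\ell_p\to\ell_q$ be the inclusion, and let $f:\ell_q\to\ell_p$ be the homogeneous Mazur map
$$f(a)=\|a\|_q^{1-r}\big(\operatorname{sgn}(a_n)|a_n|^r\big)_n .$$
Differentiation and Hölder's inequality give $\operatorname{Lip}f\le r+(r-1)$. Also $0\le t-t^r\le(r-1)/e$ on $[0,1]$, so $\|gf(z)-z\|_q\le r-1$ on $\Delta$. Apply Theorem 2.1(ii) if $2(r-1)\le\varepsilon_0$, and Theorem 2.1(i) otherwise.

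*Upper bound for $\ell_1,Y_q$.* The space $Y_q$ contains $\ell_q(\ell_1^N)$ isometrically. Extend sequences by zero to $\mathbb Z$ and put $jz=N^{-1/q}(z|_I)_I$, where $I$ ranges over all intervals of $N$ consecutive integers. This mapping is linear and $\|je_n\|=1$, so it is a contraction on $\ell_1$.

For $z,w\in\Delta$, write $z-w=a+b$, where $a$ and $b$ are disjointly supported and each is supported on two consecutive integers. Each of the two supports lies in at least $N-1$ of the intervals. Hence
$$\|jz-jw\|^q\ge(1-\tfrac1N)(\|a\|_1^q+\|b\|_1^q)\ge(1-\tfrac1N)2^{1-q}\|z-w\|_1^q .$$
Thus $D(Y_q)\le2^{1-1/q}$. Since $D(\ell_1)=1$, Theorem 2.1(i) completes the proof. $\square$

**Remark 3.2.** The case $m=1$ of (3.3) rests on the known relation between separation and covering radius in $\ell_p$; see [3]. In $L_p[0,1]$ separated sequences need not be almost disjoint, and we use Theorem 2.2 instead.

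**Theorem 3.3.** *Let $1<p,q<\infty$.*

(i) *For infinite-dimensional $L_p(\mu)$ and $L_q(\nu)$, $\Lambda(L_p(\mu),L_q(\nu))=1$ if and only if $p=q$.*

(ii) $c(1/p-1/2)^2\le\Lambda(\ell_2,L_p[0,1])-1\le C(1/p-1/2)^2$.

*Proof.* (i) If $p=q$, both spaces contain a contractively complemented isometric copy of $\ell_p$, and Remark 2.2 applies.

Conversely, let $\Lambda=1$. Apply Theorem 2.2 with $k=2$ and $\varepsilon\to0$, and pass to ultrapowers. We obtain linear contractions $U,W$ between an $L_p$-space and an $L_q$-space with $\dim\ker(I-WU)\ge2$.

The operator $U$ maps $\ker(I-WU)$ isometrically onto $\ker(I-UW)$. By the mean ergodic theorem, both kernels are ranges of contractive projections. So an $L_p$-space of dimension at least 2 is isometric to an $L_q$-space. The moduli of convexity and smoothness of such an $L_p$-space have exact power types $\max\{p,2\}$ and $\min\{p,2\}$. Hence $p=q$.

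(ii) We estimate $\lambda(L_p)$ by the classical averaging argument; compare [10]. Let $wu=I$, and write $(ue)(t)=e\cdot a(t)$ and $(w^*e)(t)=e\cdot b(t)$ with $\mathbb R^2$-valued functions $a,b$. Put $e_s=(\cos s,\sin s)$, and let $m_r$ be the $L_r$-norm of $\cos s$ for normalized measure on $[0,2\pi]$.

Averaging over $s$ gives $m_p\|a\|_p\le\|u\|$ and $m_{p'}\|b\|_{p'}\le\|w\|$. Averaging the identity $\langle ue_s,w^*e_s\rangle=1$ gives $\int a\cdot b=2$. By Hölder's inequality,
$$\lambda(L_p)\ge2m_pm_{p'}.$$

Let $K(r)=\log m_r^r$. Then $K''>0$, being the variance of a nonconstant function. The function $\vartheta\mapsto\log m_{1/\vartheta}=\vartheta K(1/\vartheta)$ has second derivative $\vartheta^{-3}K''(1/\vartheta)>0$. So $\log(2m_pm_{p'})$, as a function of $1/p\in(0,1)$, has positive second derivative, is symmetric about $\frac12$, and vanishes there. It is therefore at least $c(1/p-1/2)^2$. Corollary 2.1 gives the lower bound.

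For the upper bound, let $\xi_n$ be independent standard Gaussian variables on $[0,1]$. Put $f(a)=\sum a_n\xi_n$ and $g(x)=(\int x\xi_n)_n$. Then $gf=I$ and $\|f\|\|g\|=\|\xi_0\|_p\|\xi_0\|_{p'}$. This product is a smooth even function of $1/p-1/2$ and equals 1 at $p=2$. Apply Theorem 2.1(ii) for $p$ near 2 and Theorem 2.1(i) otherwise. $\square$

**Theorem 3.4.** *Let $1<p<\infty$, and let $B$ be uniformly convex and uniformly smooth. Then $\Lambda(\ell_p,B)=1$ if and only if, for every $k\in\mathbb N$ and $\theta>0$, there are infinite sequences $x_n\in B$ and $x_n^*\in B^*$ with $\langle x_n,x_n^*\rangle=1$ such that*
$$\Big\|\sum a_nx_n\Big\|\le(1+\theta)\|a\|_p,\qquad\Big\|\sum a_nx_n^*\Big\|\le(1+\theta)\|a\|_{p'}\tag{3.4}$$
*whenever $a$ has at most $k$ nonzero entries.*

*Proof. Necessity.* For small $\varepsilon$, take $f,g,(z_n)$ from Lemma 2.5 with $X=\ell_p$. After passing to a subsequence, the vectors $u_n=z_{2n}-z_{2n-1}$ are within $\varepsilon$ of disjointly supported vectors. The vectors $f(z_{2n})-f(z_{2n-1})$ are nonzero. Let $x_n$ be their normalizations, and let $x_n^*$ be the norming functionals.

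Suppose that, for some fixed $k$ and $\theta$, (3.4) fails for these sequences along $\varepsilon\to0$. For each $\varepsilon$ select $k$ indices on which it fails, and pass to ultrapowers. We obtain nonexpansive mappings $F,G$ and elements $u_i,x_i,x_i^*$ for $1\le i\le k$. The vectors $v_i=u_i/\|u_i\|$ form an isometric $\ell_p^k$ basis, and their norming functionals $v_i^*$ form an isometric $\ell_{p'}^k$ basis.

The mapping $GF$ fixes the $2k$ selected points, and hence their convex hull $A$. So $F|_A$ is an isometry, and it is affine by strict convexity. Its linear part is an isometry taking $v_i$ to $x_i$.

Apply Remark 2.1 to $G$ at a relative interior point of $F(A)$. This gives a linear contraction $W$ with $Wx_i=v_i$. Then $W^*v_i^*$ norms $x_i$, so by smoothness it equals $x_i^*$. Both estimates in (3.4) therefore hold in the ultrapower with $\theta=0$, a contradiction.

*Sufficiency.* Fix a small $\varepsilon>0$. Put $\bar r=2e^{1/\varepsilon}$ and choose $k>2(2\bar r/\varepsilon)^p$. By duality, (3.4) gives
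$$\Big(\sum_{n\in S}|\langle x,x_n^*\rangle|^p\Big)^{1/p}\le(1+\theta)\|x\|\qquad(|S|\le k).\tag{3.5}$$
In particular, $1+|\langle x_n,x_m^*\rangle|^p\le(1+\theta)^{2p}$ for $n\ne m$. Choose $\theta\le\varepsilon$ so small that this forces $|\langle x_n,x_m^*\rangle|\le\varepsilon$.

Let $\sigma(t)=\operatorname{sgn}(t)(|t|-\varepsilon)_+$. On the balls of radius $\bar r$ in $\ell_p$ and $B$, define
$$f_0(a)=\sum\sigma(a_n)x_n,\qquad g_0(x)=\big(\sigma(\langle x,x_n^*\rangle)\big)_n .$$
By the choice of $k$ and (3.5), each expression has fewer than $k/2$ nonzero terms. So both mappings are $(1+\theta)$-Lipschitz. Let $f=f_0\Theta$ and $g=g_0\Theta$, with the mappings $\Theta$ of Lemma 2.2 for $r=2$. Their gain is at most $(1+\varepsilon)^4$.

For $z\in\Delta$ we have $\|f(z)\|\le2$ and $|\langle f(z),x_m^*\rangle-\sigma(z_m)|\le\varepsilon$. Thus $gf(z)$ vanishes off the support of $z$, and $\|gf(z)-z\|\le6\varepsilon$. Theorem 2.1(ii) gives $\Lambda(\ell_p,B)\le1+C\varepsilon$, and $\varepsilon$ was arbitrary. $\square$

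We finish with an example that satisfies the kernel hypotheses of [8]. Write $|\cdot|$ for the usual norm of $\ell_2$.

**Theorem 3.5.** *For each $0<b\le\frac14$ there is a norm on $\ell_2$ with*
$$\sqrt{1-b}\,|x|\le\|x\|\le\sqrt{1+b}\,|x|$$
*such that $B=(\ell_2,\|\cdot\|)$ satisfies $\Lambda(\ell_2,B)>1$.*

*Proof.* Let $\Phi$ be the even function with $\Phi(0)=0$ and
$$\Phi'(t)=t(1+b\sin\log|t|).$$
Then $\frac12\le\Phi''\le2$ away from 0. Put $\mathcal I(x)=\sum\Phi(x_n)$, and take the norm whose unit ball is $\{\mathcal I\le\frac12\}$. It satisfies the stated bounds. By Corollary 2.1, it suffices to prove that $\lambda(B)>1$.

Suppose that $wu=I$, $\|u\|=1$ and $\|w\|\le1+\varepsilon$, with $\varepsilon$ small. Put $x=x(s)=ue_s$ and $y=y(s)=w^*e_s$, so that $\langle x,y\rangle=1$. Applying $\Phi'$ coordinatewise, write $\Phi'(x)=ay+\xi$ with $a\in\mathbb R$ and $\xi\perp y$.

Since $\langle x-\xi/2,y\rangle=1$, we have $\|x-\xi/2\|\ge1/(1+\varepsilon)$. As $\mathcal I$ is Lipschitz on bounded sets and $\Phi''\le2$,
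$$\tfrac12-C\varepsilon\le\mathcal I(x-\xi/2)\le\mathcal I(x)-\tfrac12|\xi|^2+\tfrac14|\xi|^2\le\tfrac12-\tfrac14|\xi|^2 .$$
Let $d(s)=\langle x,\Phi'(x)\rangle=a+\langle x,\xi\rangle$. It follows that
$$|\Phi'(x(s))-d(s)y(s)|^2\le C\varepsilon\qquad(0\le s\le2\pi).\tag{3.6}$$
The function $d$ takes values in $[\frac12,2]$ and has an absolute Lipschitz bound. So it belongs to a fixed compact set $\mathcal D\subset C[0,2\pi]$ of positive functions.

Let $V=\operatorname{span}\{\cos s,\sin s\}$. For $r>0$ and $s_0\in\mathbb R$, consider the function
$$\frac{\Phi'(r\cos(s-s_0))}{r}=\cos(s-s_0)\Big(1+b\sin\big(\log r+\log|\cos(s-s_0)|\big)\Big).\tag{3.7}$$
These functions depend continuously and periodically on $\log r$ and $s_0$, so they form a compact subset of $L_2[0,2\pi]$.

None of them equals $dv$ with $d\in\mathcal D$ and $v\in V$. Indeed, $v$ would have to be a multiple of $\cos(s-s_0)$. The last factor in (3.7) would then be a multiple of $d$, although it has no limit at the zeros of this cosine. By compactness, the functions (3.7) have $L_2$-distance at least some $c_b>0$ from all the spaces $dV$, $d\in\mathcal D$.

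Each coordinate of $x(s)$ has the form $r_n\cos(s-s_n)$, and each coordinate of $y(s)$ belongs to $V$. Integrating (3.6) therefore gives
$$C\varepsilon\ge c_b^2\sum_nr_n^2\ge c_b^2|x(0)|^2\ge c_b^2/2 .$$
So $\varepsilon$ is bounded below by a positive number depending only on $b$, and $\lambda(B)>1$. $\square$

**Remark 3.3.** Take $\eta_i(x,y)=x-y$. For $B_1=B_2=\ell_2$, Theorem 3.1(ii) shows that the constant 1 in the condition $Q<1$ is optimal, even on balls. If $B_2$ is given the norm of Theorem 3.5, however small $b$ is, the kernel hypotheses of [8] still hold. Theorem 3.1(i) then gives existence, for single-valued data and a bounded constraint set, up to a threshold strictly greater than 1.

**Remark 3.4.** By Theorems 2.1 and 3.2, the supremum of $\Lambda$ over all pairs of infinite-dimensional spaces lies in $[2,16]$. We have not determined this supremum, nor the exact values of $\Lambda(\ell_p,\ell_q)$ and $\Lambda(L_p,L_q)$ for $p\ne q$.
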